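\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, amsfonts}
\usepackage{hyperref}

\title{A short proof of the closed-form expected NPVs of double barrier strategies for regular diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
Consider a diffusion surplus with continuous drift and continuous positive volatility, both evaluated at the controlled surplus, which is kept in $[0,a]$ by dividends and capital injections. Zhu \cite{Zhu22} expressed the expected net present value (NPV) of this double barrier strategy through the bivariate $q$-scale function. We prove the formula by one application of It\^o's formula, to a partial derivative of that function. By antisymmetry, the resulting identity gives the discounted dividends and the discounted injections separately. It also shows that they are finite and that their common denominator is positive. The lemma on this denominator and the linear system, which are needed both in Zhu's proof and in the classical verification argument, thus drop out.
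\end{abstract}

\section{Introduction}

In the bail-out dividend problem, shareholders collect dividends and must supply whatever capital is needed to keep the surplus non-negative. The double barrier strategy pays out everything above a level $a>0$ and injects capital only at zero. For spectrally negative L\'evy processes, its expected NPV was computed in \cite{APP07} by means of $q$-scale functions. The main result of \cite{Zhu22}, Theorem 6 there, is the corresponding formula for regular diffusions, written in terms of a bivariate $q$-scale function $W_{(q)}$. The purpose of this note is to shorten its proof.

The argument in \cite{Zhu22} first integrates the Sturm--Liouville equation to show that the denominator of the formula is positive. It then perturbs each barrier, following \cite{CP14}, and obtains a linear system for the values at $0$ and $a$. The solution is carried into $(0,a)$ by the two-sided exit formula and by algebraic identities for $W_{(q)}$.

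The shortest earlier route that we know is the verification argument of Shreve, Lehoczky and Gaver \cite[Section 2]{SLG84} and of Yin and Wang \cite{YW12}; see \cite[Chapter 5]{Har85} and \cite[Section 2.1]{LL19} for Brownian motion. It uses It\^o's formula to show that a solution of a Neumann boundary value problem equals the expected NPV. To reach the closed form this way, one must also prove that the boundary value problem is solvable, which amounts to the non-vanishing of the same denominator, and solve the linear system given by the boundary conditions. Since the NPV is a difference of two expectations, one must also know that each is finite.

We keep the It\^o step, which belongs to these authors, and dispense with the others. The step is applied to $\partial W_{(q)}(b,\cdot)/\partial b$, with $b$ a free parameter. The derivative of this function vanishes at $b$, so placing $b$ at either barrier removes the control acting there. Eigenfunctions with zero derivative at a reflecting point are themselves standard \cite[Chapter II]{BS15}. The point here is that they can be used without being normalized, so that nothing has to be known about the denominator beforehand. The denominator appears as the coefficient of a non-negative quantity in an identity whose other side is positive, and its sign is read off. Neither the formula nor the use of It\^o's formula is new; the contribution is that this one calculation suffices.

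Section \ref{sec2} fixes the notation and the model. Section \ref{sec3} contains the theorem and its proof. Section \ref{sec4} recovers the known formula for Brownian motion, and uses an Ornstein--Uhlenbeck process to show why the coefficients must be evaluated at the controlled surplus.

\section{Preliminaries}\label{sec2}

\subsection{Bivariate \textit{q}-scale functions}

Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Without control, the surplus is a diffusion on $\mathbb{R}$ with
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x .
\]
\begin{assumption}\label{A}
The functions $\mu,\sigma:\mathbb{R}\to\mathbb{R}$ are continuous, and $\sigma>0$.
\end{assumption}
The local integrability condition of \cite{Zhu22} follows from Assumption \ref{A}. Fix a discount rate $q>0$. Let $\phi_q^+,\phi_q^-\in C^2(\mathbb{R})$ be the positive increasing and decreasing fundamental solutions of
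\begin{equation}\label{SL}
\tfrac12\sigma^2f''+\mu f'-qf=0 .
\end{equation}
Their Wronskian is $(\phi_q^+)'\phi_q^--(\phi_q^-)'\phi_q^+=c_qs'$, where $c_q>0$ is a constant and $s'>0$ is the scale density; see \cite[Chapter II]{BS15}. As in \cite{Zha15,Zhu22}, put
\[
W_{(q)}(u,z)=\frac{\phi_q^+(u)\phi_q^-(z)-\phi_q^-(u)\phi_q^+(z)}{c_q},
\]
and denote its partial derivatives $\partial_uW_{(q)}$ and $\partial_z\partial_uW_{(q)}$ by
\begin{align*}
W^1_{(q)}(u,z)&=\frac{(\phi_q^+)'(u)\phi_q^-(z)-(\phi_q^-)'(u)\phi_q^+(z)}{c_q},\\
W^{12}_{(q)}(u,z)&=\frac{(\phi_q^+)'(u)(\phi_q^-)'(z)-(\phi_q^-)'(u)(\phi_q^+)'(z)}{c_q}.
\end{align*}
Directly from these expressions,
\begin{equation}\label{basic}
W^{12}_{(q)}(u,z)=-W^{12}_{(q)}(z,u),\qquad W^{12}_{(q)}(u,u)=0,\qquad W^1_{(q)}(u,u)=s'(u)>0 .
\end{equation}

\subsection{The expected NPVs under the bail-out setting}

A strategy is a pair $(D,R)$ of adapted, non-decreasing, right-continuous processes with $D_{0-}=R_{0-}=0$. They record the cumulative dividends and capital injections, and the controlled surplus satisfies
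\begin{equation}\label{U}
U_t=x+\int_0^t\mu(U_r)\,dr+\int_0^t\sigma(U_r)\,dB_r-D_t+R_t,\qquad t\ge0 .
\end{equation}
Write $\mathbb{E}_x$ for the expectation when the initial surplus is $x$, and set
\[
V_D(x)=\mathbb{E}_x\left[\int_{[0,\infty)}e^{-qt}\,dD_t\right],\qquad
V_R(x)=\mathbb{E}_x\left[\int_{[0,\infty)}e^{-qt}\,dR_t\right].
\]
The strategy is admissible if $U\ge0$ and $V_R(x)<\infty$. If a unit of capital costs $\varphi>1$, its expected NPV is $V_D(x)-\varphi V_R(x)$.

\begin{remark}\label{R1}
Equation \eqref{U} is the standard model, as in \cite{SLG84,Fer19}. In \cite{Zhu22} the dynamics are written $U=X-D+R$, and the proof restarts the diffusion from the current controlled level, which corresponds to \eqref{U}. If $X$ in that expression were instead the uncontrolled path, the formula would be false in general; see Section \ref{OU}.
\end{remark}

\subsection{The double barrier strategy}

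Fix $a>0$. For $x\in[0,a]$, the double barrier strategy $(D^a,R^a)$ reflects the surplus $U^a$ at $0$ and at $a$. That is, $(U^a,D^a,R^a)$ is a continuous solution of \eqref{U} with $D^a_0=R^a_0=0$ and
\begin{equation}\label{refl}
0\le U^a\le a,\qquad
\int_0^\infty 1_{\{U^a_t\ne a\}}\,dD^a_t=\int_0^\infty 1_{\{U^a_t\ne 0\}}\,dR^a_t=0 .
\end{equation}
These are the defining properties of the process obtained by alternating one-sided reflections in \cite{APP07,Zhu22}. A weak solution exists whenever $\mu$ and $\sigma$ are continuous on $[0,a]$ \cite[Section 4]{Tan79}, and what follows applies to every solution.

For $x>a$, the amount $x-a$ is paid at time zero and the strategy continues from $a$. For $x<0$, the amount $-x$ is injected at time zero and the strategy continues from $0$. We write $V_D^a$, $V_R^a$ and $V^a=V_D^a-\varphi V_R^a$ for the associated values.

\section{Main result: the closed-form expected NPVs}\label{sec3}

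\begin{theorem}\label{T}
Let Assumption \ref{A} hold and let $a,q>0$. Then $W^{12}_{(q)}(0,a)>0$, and the double barrier strategy for the dynamics \eqref{U} satisfies
\begin{equation}\label{DR}
V^a_D(x)=\frac{W^1_{(q)}(0,x)}{W^{12}_{(q)}(0,a)},\qquad
V^a_R(x)=\frac{W^1_{(q)}(a,x)}{W^{12}_{(q)}(0,a)},\qquad x\in[0,a].
\end{equation}
In particular, the strategy is admissible and
\begin{equation}\label{V}
V^a(x)=
\begin{cases}
V^a(0)+\varphi x, & x<0,\\[1ex]
\dfrac{W^1_{(q)}(0,x)-\varphi W^1_{(q)}(a,x)}{W^{12}_{(q)}(0,a)}, & 0\le x\le a,\\[3ex]
V^a(a)+x-a, & x>a.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $x,b\in[0,a]$. The function $h=W^1_{(q)}(b,\cdot)$ is a linear combination of $\phi_q^+$ and $\phi_q^-$, so it solves \eqref{SL}. By It\^o's formula and \eqref{refl},
\begin{multline*}
h'(a)\int_0^te^{-qr}\,dD^a_r-h'(0)\int_0^te^{-qr}\,dR^a_r\\
=h(x)-e^{-qt}h(U^a_t)+\int_0^te^{-qr}(\sigma h')(U^a_r)\,dB_r .
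\end{multline*}
Since $h$ and $\sigma h'$ are bounded on $[0,a]$, the right side is integrable, the stochastic integral has mean zero, and $e^{-qt}h(U^a_t)\to0$ uniformly. Moreover $h'(a)=W^{12}_{(q)}(b,a)$ and $-h'(0)=W^{12}_{(q)}(0,b)$. Hence
\begin{equation}\label{key}
\lim_{t\to\infty}\mathbb{E}_x\left[W^{12}_{(q)}(b,a)\int_0^te^{-qr}\,dD^a_r
+W^{12}_{(q)}(0,b)\int_0^te^{-qr}\,dR^a_r\right]=W^1_{(q)}(b,x).
\end{equation}
By \eqref{basic}, only the first integral remains when $b=0$, and only the second when $b=a$. In both cases its coefficient is $W^{12}_{(q)}(0,a)$.

For $b=x=0$ the limit is $s'(0)>0$ and the integral is non-negative, so $W^{12}_{(q)}(0,a)>0$. Dividing \eqref{key} by this number, for $b=0$ and for $b=a$, gives \eqref{DR} by monotone convergence. This proves \eqref{V} on $[0,a]$. For $x>a$ and $x<0$, the payment at time zero adds $x-a$ to $V^a(a)$ and $\varphi x$ to $V^a(0)$, respectively.
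\end{proof}

\begin{remark}
The inequality $W^{12}_{(q)}(0,a)>0$ is Lemma 5 of \cite{Zhu22}, which here is a conclusion rather than an ingredient. The same holds for the boundary conditions $(V^a)'(0+)=\varphi$ and $(V^a)'(a-)=1$ from which the verification argument starts: they follow by differentiating \eqref{V} and using \eqref{basic}. The proof uses no hitting times, no Markov property, and no uniqueness for \eqref{U}.
\end{remark}

\section{Case study}\label{sec4}

Neither example is needed for the proof of Theorem \ref{T}.

\subsection{Brownian motion with drift}

Let $\mu$ and $\sigma>0$ be constant, and let $\lambda_-<0<\lambda_+$ be the roots of $\frac12\sigma^2\lambda^2+\mu\lambda=q$. With $\phi_q^\pm(x)=e^{\lambda_\pm x}$ we have
\begin{gather*}
c_qW^1_{(q)}(b,x)=\lambda_+e^{\lambda_+b+\lambda_-x}-\lambda_-e^{\lambda_-b+\lambda_+x},\\
c_qW^{12}_{(q)}(0,a)=-\lambda_+\lambda_-\left(e^{\lambda_+a}-e^{\lambda_-a}\right).
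\end{gather*}
For $x\in[0,a]$, Theorem \ref{T} therefore gives
\[
V^a(x)=\frac{1}{e^{\lambda_+a}-e^{\lambda_-a}}
\left(\frac{1-\varphi e^{\lambda_-a}}{\lambda_+}\,e^{\lambda_+x}
-\frac{1-\varphi e^{\lambda_+a}}{\lambda_-}\,e^{\lambda_-x}\right),
\]
in agreement with \cite[(2.15)]{LL19}.

\subsection{An Ornstein--Uhlenbeck process}\label{OU}

We justify the last sentence of Remark \ref{R1}. Take $\mu(y)=6-y$, $\sigma\equiv1$, $q=a=1$ and $x=0$. The values $V_D^1(0)$ and $V_R^1(0)$ are finite by Theorem \ref{T}. Applying the product rule to $e^{-t}U^1_t$ and using $0\le U^1\le 1$, we get
\[
V^1_D(0)-V^1_R(0)=\mathbb{E}_0\left[\int_0^\infty e^{-t}\,(6-2U^1_t)\,dt\right]\ge4 .
\]
So the right side of \eqref{V} at $x=0$ exceeds $3$ when $\varphi>1$ is close enough to $1$.

Now let $X$ be the uncontrolled process, for which $\mathbb{E}_0[X_t]=6(1-e^{-t})$. Let $(D,R)$ be any strategy with $X-D+R\ge0$ and $V_R(0)<\infty$. By Fubini's theorem, for every $\varphi>1$,
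\[
V_D(0)-\varphi V_R(0)\le\int_0^\infty e^{-t}\,\mathbb{E}_0[D_t-R_t]\,dt
\le\int_0^\infty 6e^{-t}(1-e^{-t})\,dt=3 .
\]
For $\varphi$ close to $1$, no such strategy has the value given by \eqref{V}. The formula must therefore be read with the dynamics \eqref{U}.

\end{document}
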